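\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{An Exact Minimax Boundary for Ultrahigh Dimensional Feature Screening via Kernel Canonical Correlation Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feature screening is a common first step when the number of predictors $p$ far exceeds the sample size $n$. Liu, Lee and Zhao (2016) rank predictors by their kernel canonical correlation with the response (KCCA-SIS). With ridge parameter $\epsilon_n$, their sure screening theorem requires signals of order $\epsilon_n^{-3/2}\sqrt{\log p/n}$. We replace this requirement by an explicit threshold $\tau_n$ that is minimax optimal, constant included, in the following setting. The kernels are Gaussian with nonrandom bandwidths, the largest eigenvalue of the covariance operator of the predictors is at most polynomial in $n$, $n^{-1}(\log n)^{11}\lesssim\epsilon_n\le2$, $\log p=o(n)$, and $p$ is large enough that $\tau_n\gg\sqrt{\log n/(n\epsilon_n)}$. When signals exceed $\tau_n$ by any fixed factor greater than one, KCCA-SIS keeps all active predictors in a set of polynomial size. At any fixed factor below one, no procedure can guarantee this. If $\epsilon_n\to0$, then $\tau_n\sim\sqrt{2\log p/n}$ as long as $\log p\le\frac92n\epsilon_n^2$, so the ridge disappears from the boundary. The constant $\frac92$ is sharp, and beyond it the boundary is of Poisson type. The results extend to bounded kernels under a related condition on the predictors.
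\end{abstract}

\section{Introduction}

Studies in genomics and related fields often record many thousands of features on a few hundred subjects. Fitting a joint model to all of these features is expensive and unstable, so most of them are first discarded by a marginal rule. The basic theoretical question about such a rule is how strong a feature must be in order to survive.

Fan and Lv (2008) introduced Sure Independence Screening (SIS) for linear models. Later work treated additive models (Fan et al., 2011) and gave model-free procedures based on distance correlation (Li et al., 2012), the Hilbert--Schmidt independence criterion (Balasubramanian et al., 2013) and maximal correlation (Huang and Zhu, 2016). Liu et al.\ (2016) proposed KCCA-SIS, which uses the regularized kernel canonical correlation of Bach and Jordan (2002). Their main result, Theorem 2.3, builds on Fukumizu et al.\ (2007). It bounds the uniform estimation error, and hence the signal needed for sure screening, by a multiple of $\epsilon_n^{-3/2}\sqrt{\log p/n}$.

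For a single pair of variables, kernel CCA has also been analyzed by Hardoon and Shawe-Taylor (2009), Fan and Lian (2016) and Ullah and Arora (2023). A sharper general technique is to whiten the covariance operators, as Gao et al.\ (2019) do for linear CCA, and apply an operator Bernstein inequality (Tropp, 2015; Minsker, 2017). Kostic et al.\ (2023) use it for kernel cross-covariance operators. With a union bound, it gives the order $\sqrt{\log(np)/(n\epsilon_n)}$. We regard this bound as known and take it as the benchmark. In it, $\log p$ is still multiplied by $1/\epsilon_n$. Exact selection boundaries are available for linear regression and signal-plus-noise models (Genovese et al., 2012; Ji and Jin, 2012; Gao and Stoev, 2020). To our knowledge, none has been obtained for kernel CCA.

In this paper we find such a boundary, denoted by $\tau_n$, and show that KCCA-SIS attains it. For Gaussian kernels, the only restriction on the distribution, apart from signal strength, is polynomial growth of the eigenvalue that Liu et al.\ (2016) already use to bound the selected set. The boundary is exact when $n^{-1}(\log n)^{11}\lesssim\epsilon_n\le2$, $\log p=o(n)$ and $\tau_n\gg\sqrt{\log n/(n\epsilon_n)}$. If also $\epsilon_n\to0$ and $\log p\le\frac92n\epsilon_n^2$, then $\tau_n\sim\sqrt{2\log p/n}$. This gains a factor $\epsilon_n^{3/2}$ over the original theorem and $\epsilon_n^{1/2}$ over the benchmark. For larger $p$, vanishing signals remain detectable even when $\log p\asymp n\epsilon_n$, where both earlier bounds fail to vanish.

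The gain has two sources. The eigenvalue condition forces all but polynomially many predictors to behave, up to fourth moments, as if they were independent of the response. For those predictors we prove a tail bound with the exact leading constant. The benchmark is then needed only for the remaining predictors, where the union bound costs $\log n$ in place of $\log p$.

Section 2 defines the threshold and states the upper and lower bounds. Section 3 evaluates them in some examples, and Section 4 discusses their limits. Proofs are in the Appendix.

\section{Sharp independence screening using Kernel CCA}

\subsection{Some Preliminaries}

We observe $n$ independent copies of $(X_1,\dots,X_p,Y)$, and $\E_n$ denotes the sample average. Let $k_1,\dots,k_p,k_y$ be measurable, nonrandom kernels with separable reproducing kernel Hilbert spaces $\mathcal H_1,\dots,\mathcal H_p,\mathcal H_Y$. The distribution and the kernels may change with $n$. The cross-covariance operator is defined by $\langle g,\Sigma_{YX_r}f\rangle=\Cov\{f(X_r),g(Y)\}$. The regularized kernel canonical correlation is
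\[
\rho_r=\|(\Sigma_{YY}+\epsilon_nI)^{-1/2}\Sigma_{YX_r}(\Sigma_{X_rX_r}+\epsilon_nI)^{-1/2}\|,
\]
and $\hat\rho_r$ is the same quantity under the empirical distribution. Both lie in $[0,1]$. The largest eigenvalue of the covariance operator on $\oplus_r\mathcal H_r$ is
\[
\Lambda=\lambda_{\max}(\Sigma_{XX})=\sup\Big\{\Var\sum_rf_r(X_r):\ \sum_r\|f_r\|^2\le1\Big\}.
\]

The \emph{diameter} of a kernel $k$ is $\sup_{z,z'}\|k(\cdot,z)-k(\cdot,z')\|$. It is at most $2\sqrt B$ if $k(z,z)\le B$, and it equals $\sqrt2$ for a Gaussian kernel of any bandwidth. We write $D$ for a common bound on the diameters and put
\[
\lambda=\epsilon_n/D^2 .
\]
By \emph{Gaussian kernels} we mean that $X_r\in\mathbb R$, $Y\in\mathbb R^d$ with $d$ fixed, every kernel is Gaussian, and $D^2=2$.

\subsection{The Screening Procedure and Its Threshold}

The active set $\M$ consists of the indices $r$ such that the conditional law of $Y$ given all predictors depends on $X_r$. KCCA-SIS with cutoff $z$ returns $\hat\M(z)=\{r:\hat\rho_r\ge z\}$. We keep the statistic and change only the cutoff.

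Let $h(y)=(1+y)\log(1+y)-y$ be Bennett's function, and let $h^{-1}$ be its inverse on $[0,\infty)$. For $\sigma,L>0$, define
\begin{equation}\label{eq:tau}
\beta(\sigma,L)=\sigma^2h^{-1}\Big(\frac L{\sigma^2}\Big),\qquad
\theta(L)=\sup_{\sigma>0}\frac{\beta(\sigma,L)}{\sigma+\lambda},\qquad
\tau(L)=\frac{\theta(L)}{1+4\lambda+\theta(L)} .
\end{equation}
Our threshold is
\[
\tau_n=\tau\Big(\frac{\log p}{n}\Big).
\]
It depends only on $n$, $p$ and $\lambda$. Informally, $\beta(\sigma,L)$ is the sample covariance that two independent rare events of probability $\sigma$ reach with probability $e^{-nL}$, and $\sigma+\lambda$ is their regularized variance. The last denominator in \eqref{eq:tau} accounts for two constraints: a Bernoulli variance is at most $1/4$, and the covariance cannot exceed the variance.

Lemma \ref{lem:tau} shows that $\theta$ has two phases:
\begin{equation}\label{eq:phase}
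\theta(L)=\sqrt{2L}\iff L\le18\lambda^2,\qquad\quad
\theta(L)\sim\frac{L}{\lambda\log(L/\lambda^2)}\quad\text{as }L/\lambda^2\to\infty .
\end{equation}
For Gaussian kernels the transition occurs at $\log p=\frac92n\epsilon_n^2$.

\subsection{Theoretical Guarantees}

Fix $\delta\in(0,1)$ and $c_0>0$. We use the following conditions.
\begin{enumerate}
\item[(C1)] Bounded kernels: each of $k_1,\dots,k_p,k_y$ has diameter at most $D$.
\item[(C2)] Range of the ridge: $c_0n^{-1}(\log n)^{11}\le\lambda\le1$.
\item[(C3)] Signal strength: $\min_{r\in\M}\rho_r\ge(1+2\delta)\tau_n$.
\end{enumerate}
Condition (C1) follows from the boundedness condition of Liu et al.\ (2016). Their theorem is informative only if $\epsilon_n\gtrsim n^{-1/3}$, so (C2) admits much smaller ridges. The exponent $11$ has not been optimized.

Write $\bar f=f(X_r)-\E f(X_r)$ and $\bar g=g(Y)-\E g(Y)$, and set
\[
\Delta_r=\sup_{\|f\|,\|g\|\le1/D}\max\big\{|\Cov(\bar f,\bar g)|,\ |\Cov(\bar f^2,\bar g^2)|\big\},\qquad
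q=\#\{r:\Delta_r>n^{-2}\}.
\]
A predictor independent of $Y$ has $\Delta_r=0$. Our remainder terms are
\[
\omega_0=\sqrt{\frac{\log n}{n\lambda}},\qquad
\omega(u)=\sqrt{\frac{\log(n+q)+u}{n\lambda}},\qquad \omega_n=\omega(0).
\]
We begin with a concentration bound for one weakly dependent predictor.

\begin{thm}\label{thm:tail}
Suppose (C1) and (C2) hold and $\Delta_r\le n^{-2}$. There are positive constants $c_1,C_1,n_1$, depending only on $\delta$ and $c_0$, such that for $n\ge n_1$ and $0<t\le c_1n$,
\[
\P\big[\hat\rho_r>\max\{(1+\delta)\tau(t/n),\ C_1\omega_0\}\big]\le e^{-t}.
\]
\end{thm}

This leads to the main result.

\begin{thm}\label{thm:main}
Suppose (C1) and (C2) hold. There are positive constants $c_2,C_2,n_2$, depending only on $\delta$ and $c_0$, such that the following hold for $n\ge n_2$ and $2\le p\le e^{c_2n}$.
\begin{enumerate}
\item[(a)] For every $u>0$, with probability at least $1-2e^{-u}$,
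\begin{equation}\label{eq:main}
\rho_r-C_2\omega(u)\le\hat\rho_r\le\max\{\rho_r,(1+\delta)\tau_n\}+C_2\omega(u)\qquad\text{for all }r.
\end{equation}
In particular, $\max_r|\hat\rho_r-\rho_r|\le(1+\delta)\tau_n+C_2\omega(u)$ on this event.
\item[(b)] If also $\omega_n\le c_2\tau_n$ and (C3) holds, then $\hat\M=\hat\M((1+\delta)\tau_n)$ satisfies
\[
\P\big[\M\subseteq\hat\M\subseteq\{r:\rho_r>\tau_n\}\big]\ge1-2\exp(-c_2n\lambda\tau_n^2)\ge1-2/n .
\]
\end{enumerate}
\end{thm}

Part (a) assumes nothing about the distribution. Since $q\le p$ and $\tau_n\le\sqrt{2\log p/(n\lambda)}$, it always recovers the benchmark. In part (b) the cutoff contains no unknown constant, and $\hat\M=\M$ on the stated event if every inactive predictor has $\rho_r\le\tau_n$.

The next theorem controls both the selected set and $q$. It does not require inactive predictors to be marginally independent of $Y$.

\begin{thm}\label{thm:size}
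Suppose (C1) holds.
\begin{enumerate}
\item[(a)] Let $N_Y=\tr\{\Sigma_{YY}(\Sigma_{YY}+\epsilon_nI)^{-1}\}\le1/\lambda$. Then $\sum_r\rho_r^2\le\Lambda N_Y/\epsilon_n$. Hence $|\hat\M|\le\Lambda N_Y/(\epsilon_n\tau_n^2)$ on the event in Theorem \ref{thm:main}(b).
\item[(b)] For Gaussian kernels, $q\le130\cdot2^{(d+1)/2}\,n^{12}\Lambda$.
\item[(c)] For general kernels, $q\le2n^4\Lambda_*$ if $\Var\sum_r\varphi_r(X_r)\le\Lambda_*\sum_r\|\varphi_r\|_\infty^2$ for all bounded measurable $\varphi_r$.
\end{enumerate}
\end{thm}

Only $\log q$ enters $\omega_n$. Thus $\omega_n\asymp\omega_0$ whenever $\Lambda$ in (b), or $\Lambda_*$ in (c), is at most polynomial in $n$. If the predictors have a Gaussian copula, $\Lambda_*$ can be taken to be the largest eigenvalue of the latent correlation matrix (Guo and Zhang, 2019).

Finally, we give lower bounds that apply to every procedure. Let $\mathcal P(\varrho)$ be the class of laws under which the predictors are independent, $\M=\{j\}$ for some $j$, and $\rho_j\ge\varrho$. These laws have $q\le1$ and $\Lambda\le D^2/4$.

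\begin{thm}\label{thm:lower}
Suppose every kernel has diameter exactly $D$, and $1/n\le\lambda\le1$. Let $\tilde\M$ range over all selection rules.
\begin{enumerate}
\item[(a)] If $\log n=o(\log p)$ and $\log p=o(n)$, then
\[
\sup_{\tilde\M}\ \inf_{\P\in\mathcal P((1-\delta)\tau_n)}\P\{\M\subseteq\tilde\M,\ |\tilde\M|\le p^{\delta/16}\}\to0 .
\]
\item[(b)] For Gaussian kernels, $\varrho=1/(26\sqrt{n\lambda})$ and every $J\ge1$,
\[
\sup_{\tilde\M}\ \inf_{\P\in\mathcal P(\varrho)}\P\{\M\subseteq\tilde\M,\ |\tilde\M|\le J\}\le\sqrt{2J/p}.
\]
\item[(c)] Let $q_0$ be an integer with $8\le q_0\le p$ and $\log q_0\le n\lambda$. For any estimators $\tilde\rho_r$, there is a law with $q\le q_0$ under which $\max_r|\tilde\rho_r-\rho_r|\ge\frac1{160}\sqrt{\log q_0/(n\lambda)}$ with probability at least $1/2$.
\end{enumerate}
\end{thm}

The relation $\omega_0=o(\tau_n)$ implies $\log n=o(\log p)$, so that $p^{\delta/16}$ exceeds every power of $n$. Consider Gaussian kernels with polynomial $\Lambda$, under (C2) and $\log p=o(n)$. If $\omega_0=o(\tau_n)$, Theorems \ref{thm:main}--\ref{thm:lower} show that $\tau_n$ is the exact boundary for sure screening to polynomial size. If instead $\tau_n=O(\omega_0)$, then \eqref{eq:main} and Theorem \ref{thm:lower}(b) locate the boundary within a factor of order $\sqrt{\log n}$. Theorem \ref{thm:lower}(c) shows that the dependence on $q$ in the uniform error bound cannot be removed.

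\section{Numerical Illustration}

Take Gaussian kernels, polynomial $\Lambda$, $\epsilon_n=n^{-a}$ and $\log p=n^b$, with $0<a<1$ and $0<b\le1-a$. By \eqref{eq:phase},
\[
\tau_n\sim\sqrt2\,n^{(b-1)/2}\quad\text{if }b<1-2a,\qquad
\tau_n\sim\frac{2n^{a+b-1}}{(2a+b-1)\log n}\quad\text{if }b>1-2a .
\]
The condition $\omega_0=o(\tau_n)$ holds whenever $b>\min\{a,(1-a)/2\}$. Table \ref{tab} compares the signal strengths required by the three results. Its entries come from the formulas; no simulation is involved.

\begin{table}[ht]
\centering
\begin{tabular}{cc|ccc}
\hline
$a$&$b$&Liu et al.\ (2016)&Operator Bernstein&Exact boundary $\tau_n$\\\hline
$1/6$&$1/3$&$n^{-1/12}$&$n^{-1/4}$&$\sqrt2\,n^{-1/3}$\\
$1/4$&$1/3$&--&$n^{-5/24}$&$\sqrt2\,n^{-1/3}$\\
$1/2$&$1/3$&--&$n^{-1/12}$&$6n^{-1/6}/\log n$\\
$1/2$&$1/2$&--&--&$4/\log n$\\\hline
\end{tabular}
\caption{Signal strength required for sure screening. A dash means that the requirement does not tend to zero. The last column includes the leading constant.}
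\label{tab}
\end{table}

\section{Discussion}

Under the conditions above, the cutoff $(1+\delta)\tau_n$ makes KCCA-SIS asymptotically as sensitive, in the minimax sense, as any screening rule, up to a factor that tends to one with $\delta$. The ridge defines the signal $\rho_r$, and decreasing it can only increase that signal. Within the regime of exactness, a small ridge leaves the boundary unchanged to first order until $\epsilon_n$ reaches the order $\sqrt{\log p/n}$.

A ridge selected from a fixed number of candidates, each satisfying our conditions, is covered by a union bound. Data-dependent bandwidths are not covered. We have not determined the constant when $\tau_n=O(\omega_0)$ or when $\log p$ is proportional to $n$. Our constants $C_2$ and $n_2$ are not explicit, so the accuracy of the cutoff in small samples remains to be studied.

\appendix
\section{Appendix}

Except in the proof of Theorem \ref{thm:size}(a,b), we divide all kernels by $D^2$. This makes $D=1$, replaces $\epsilon_n$ by $\lambda$, and leaves $\rho_r$, $\hat\rho_r$ and $\Delta_r$ unchanged. The letter $C$ denotes absolute constants, and $n\ge3$.

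Fix $r$, and let $F$ and $G$ be the centered versions of $k_r(\cdot,X_r)$ and $k_y(\cdot,Y)$. Then $\|F\|,\|G\|\le1$. Unless stated otherwise, $f$ and $g$ range over unit vectors. The variables $\bar f=\langle f,F\rangle$ and $\bar g=\langle g,G\rangle$ are bounded by one in absolute value. Each has range of length at most one, so their variances $v_f,v_g$ are at most $1/4$. With hats denoting sample versions,
\begin{equation}\label{eq:var}
\rho_r=\sup_{f,g}\frac{\Cov(f,g)}{A},\qquad
\hat\rho_r=\sup_{f,g}\frac{\widehat{\Cov}(f,g)}{\hat A},\qquad
A=\sqrt{(v_f+\lambda)(v_g+\lambda)} .
\end{equation}
By separability, all suprema of empirical processes below can be taken over countable sets.

\subsection{Some useful lemmas}

\begin{lem}\label{lem:tau}
Let $0<\lambda\le1$ and $w=L/\lambda^2$.
\begin{enumerate}
\item[(a)] $\beta$ increases in each argument. For $a\ge1$, both $\beta(a\sigma,L)$ and $\beta(\sigma,aL)$ are at most $a\beta(\sigma,L)$. Also $\sigma\sqrt{2L}\le\beta(\sigma,L)\le\sigma\sqrt{2L}+L/3$.
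\item[(b)] $\sqrt{2L}\le\theta(L)\le\max\{\sqrt{2L},L/(3\lambda)\}$, and $\theta(L)=\sqrt{2L}$ if and only if $w\le18$.
\item[(c)] As $w\to\infty$, $\beta(x\lambda,L)\sim L/\log w$ for each fixed $x>0$, and $\lambda\theta(L)\sim L/\log w$.
\item[(d)] $\theta$ and $\tau$ are continuous, nondecreasing and subadditive in $L$, and $\tau(L)\le\sqrt{2L/\lambda}$.
\end{enumerate}
\end{lem}

\begin{proof}
The function $h$ is the convex conjugate of $\psi(z)=e^z-1-z$, so
\[
\beta(\sigma,L)=\inf_{z>0}\frac{L+\sigma^2\psi(z)}{z}.
\]
Part (a) follows from $a^2\psi(z/a)\le\psi(z)$, from $\psi(z)\ge z^2/2$, and from $\psi(z)\le z^2/\{2(1-z/3)\}$ for $0<z<3$.

The bounds in (b) follow from (a), letting $\sigma\to\infty$ for the lower one. They coincide if $w\le18$. Since $h^{-1}(y)=\sqrt{2y}+y/3+O(y^{3/2})$ as $y\to0$,
\[
\beta(\sigma,L)-(\sigma+\lambda)\sqrt{2L}\to L/3-\lambda\sqrt{2L}\qquad(\sigma\to\infty).
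\]
This limit is positive if $w>18$, which proves (b).

The first claim in (c) follows from $h^{-1}(y)\sim y/\log y$ as $y\to\infty$. By (a), $\beta(\sigma,L)\le\beta(\sigma+\lambda,L)\le(1+\sigma/\lambda)\beta(\lambda,L)$. Thus $\beta(x\lambda,L)/(1+x)\le\lambda\theta(L)\le\beta(\lambda,L)$, and $x$ can be arbitrarily small.

By (a), $\theta$ and $\tau$ are nondecreasing while $\theta(L)/L$ and $\tau(L)/L$ are nonincreasing. This gives continuity and subadditivity. The last bound follows from (b) if $L\le\lambda$, and from $\tau\le1$ otherwise.
\end{proof}

\begin{lem}[Bousquet, 2002]\label{lem:bous}
Let $\Xi$ be a countable class of functions of one observation with $\xi-\E\xi\le b$ and $\Var\,\xi\le\sigma^2$. Let $Z=\sup_{\xi\in\Xi}(\E_n-\E)\xi$ and $L=t/n$. With probability at least $1-e^{-t}$,
\[
Z\le\E Z+b\,\beta\big(b^{-1}\sqrt{\sigma^2+2b\,\E Z},\,L\big)\le2\E Z+\sigma\sqrt{2L}+\tfrac43bL .
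\]
\end{lem}

The first inequality is the Bennett form of Bousquet's theorem (Boucheron et al., 2013, Theorem 12.5). The second uses Lemma \ref{lem:tau}(a) and $2\sqrt{bL\,\E Z}\le\E Z+bL$. The next two lemmas are the standard whitening argument mentioned in the Introduction.

\begin{lem}\label{lem:op}
Let $1/n\le\mu\le1$. Let $U,V$ be random elements of separable Hilbert spaces with $\|U\|^2,\|V\|^2\le1/\mu$, $\E\,U\otimes U\preceq I$ and $\E\,V\otimes V\preceq I$. For $t>0$ put $x=(t+\log n)/(n\mu)$. With probability at least $1-e^{-t}$,
\[
\|(\E_n-\E)U\otimes V\|\le C(\sqrt x+x).
\]
If $\log n\le n\mu$, the expectation of this norm is at most $C\sqrt{\log n/(n\mu)}$.
\end{lem}

\begin{proof}
Theorem 7.3.1 of Tropp (2015) states the following. Let $S$ be a sum of independent centered matrices of norm at most $R$, let $W_1\succeq\E SS^*$ and $W_2\succeq\E S^*S$, and let $v=\max_j\|W_j\|$. For $y\ge\sqrt v+R/3$,
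\[
\P\{\|S\|\ge y\}\le\frac{4(\tr W_1+\tr W_2)}v\exp\Big(-\frac{y^2}{2v+2Ry/3}\Big).
\]
In finite dimensions take $S=n(\E_n-\E)U\otimes V$ and $R=2/\mu$. The variance operators are bounded by $(n/\mu)\E\,U\otimes U$ and $(n/\mu)\E\,V\otimes V$. Each bound has norm at most $n/\mu$ and trace at most $n/\mu^2$. Raise the top eigenvalue of one of them to $n/\mu$. Then $v=n/\mu$ and the prefactor is at most $12/\mu\le12n$. Now take $y=\sqrt{2vs}+2Rs/3$ with $s=t+\log(12n)$. Increasing finite-rank projections give the general case, and integration in $t$ gives the expectation bound.
\end{proof}

\begin{lem}\label{lem:basic}
Let $1/n\le\lambda\le1$, $t>0$ and $L=t/n$.
\begin{enumerate}
\item[(a)] Suppose $1/n\le\mu\le1$ and $x=(t+\log n)/(n\mu)\le1$. With probability at least $1-e^{-t}$, for all $f,g$,
\begin{gather*}
|\hat v_f-v_f|\le C\sqrt x\,(v_f+\mu),\qquad|\hat v_g-v_g|\le C\sqrt x\,(v_g+\mu),\\
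|\widehat\Cov(f,g)-\Cov(f,g)|\le C\sqrt{x(v_f+\mu)(v_g+\mu)} .
\end{gather*}
\item[(b)] With probability at least $1-e^{-t}$, $|\hat\rho_r-\rho_r|\le C\sqrt{(t+\log n)/(n\lambda)}$.
\item[(c)] Let $\zeta=C\{(n\lambda)^{-1}+L+L^2/\lambda\}$. With probability at least $1-2e^{-2t}$, for all $f,g$, we have $(\E_n\bar f)^2\le\zeta(v_f+\lambda)$ and $(\E_n\bar g)^2\le\zeta(v_g+\lambda)$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $U=(\Sigma_{X_rX_r}+\mu I)^{-1/2}F$ and $V=(\Sigma_{YY}+\mu I)^{-1/2}G$. They satisfy the assumptions of Lemma \ref{lem:op}. There are unit vectors $f',g'$ with
\begin{equation}\label{eq:white}
\bar f=\sqrt{v_f+\mu}\,\langle f',U\rangle,\qquad\bar g=\sqrt{v_g+\mu}\,\langle g',V\rangle .
\end{equation}
Apply Lemma \ref{lem:op} at level $t+\log5$ to the pairs $(U,U)$, $(V,V)$, $(U,V)$, $(U,1)$ and $(V,1)$. Part (a) follows from $\widehat\Cov(f,g)=\E_n\bar f\bar g-\E_n\bar f\,\E_n\bar g$ and the same identity for variances.

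For (b), take $\mu=\lambda$. We may assume $C\sqrt x\le1$, since otherwise the claim is trivial. Then $|\hat A/A-1|\le C\sqrt x$. As $|\widehat\Cov|\le\hat A$,
\[
\Big|\frac{\widehat\Cov}{\hat A}-\frac{\Cov}{A}\Big|\le\Big|1-\frac{\hat A}A\Big|+\frac{|\widehat\Cov-\Cov|}{A}\le2C\sqrt x ,
\]
and \eqref{eq:var} applies.

For (c), again take $\mu=\lambda$. Apply Lemma \ref{lem:bous} at level $2t$ to $Z=\|\E_nU\|$, with $\E Z\le(n\lambda)^{-1/2}$, $\sigma=1$ and $b=\lambda^{-1/2}$. Do the same for $V$ and use \eqref{eq:white}.
\end{proof}

In the Poisson phase, the term $2b\,\E Z$ in Lemma \ref{lem:bous} can destroy the sharp constant. We handle large products by counting them. The next lemma combines the perceptron bound of Novikoff (1962) with the compression argument of Littlestone and Warmuth (1986). A projection step preserves the variance constraint.

\begin{lem}\label{lem:count}
Let $W_1,\dots,W_n$ be i.i.d.\ in the unit ball of a separable Hilbert space. For $\sigma>0$ and $0<\eta<1$, put $m=\lfloor4/\eta^2\rfloor$ and
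\[
\mathcal K=\{u:\|u\|\le1,\ \E\langle u,W_1\rangle^2\le\sigma^2\},\qquad
N=\sup_{u\in\mathcal K}\#\{i:\langle u,W_i\rangle>\eta\}.
\]
For every integer $s\ge1$,
\[
\P\{N\ge m+s\}\le(n+1)^m\Big(\frac{4en\sigma^2}{\eta^2s}\Big)^s .
\]
\end{lem}

\begin{proof}
Let $\Pi$ be the projection onto the closed convex set $\mathcal K$. For finite sequences $\iota$ of sample indices, define $u_\emptyset=0$ and $u_{(\iota,i)}=\Pi(u_\iota+\eta W_i/2)$.

Suppose $u\in\mathcal K$ and $S=\{i:\langle u,W_i\rangle>\eta\}$ has at least $m+s$ elements. Start from the empty sequence. As long as some $i\in S$ has $\langle u_\iota,W_i\rangle\le\eta/2$, append it. Each step gives
\[
\|u_{(\iota,i)}-u\|^2\le\|u_\iota-u\|^2+\eta\langle u_\iota-u,W_i\rangle+\eta^2/4\le\|u_\iota-u\|^2-\eta^2/4 ,
\]
so the process stops within $m$ steps. At that point, at least $s$ indices outside $\iota$ satisfy $\langle u_\iota,W_i\rangle>\eta/2$.

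For a fixed $\iota$, condition on the observations it contains. By Chebyshev's inequality and independence, the last event has probability at most $\binom ns(4\sigma^2/\eta^2)^s$. There are at most $(n+1)^m$ sequences of length at most $m$, and $\binom ns\le(en/s)^s$.
\end{proof}

\subsection{Proof of main theorems}

\begin{proof}[Proof of Theorem \ref{thm:tail}]
Write $L=t/n$. It suffices to find $c_1,C',n_1$ such that
\begin{equation}\label{eq:claim}
\P\{\hat\rho_r>(1+\delta)\tau(L)\}\le e^{-t}\qquad\text{if }n\ge n_1,\ L\le c_1,\ \tau(L)\ge C'\omega_0 .
\end{equation}
Indeed, suppose $\tau(L)<C'\omega_0$. We have $\tau(c_1)\ge\sqrt{2c_1}/(5+\sqrt{2c_1})$, while (C2) gives $\omega_0\le c_0^{-1/2}(\log n)^{-5}$. For large $n$ there is therefore $L'\in(L,c_1]$ with $\tau(L')=C'\omega_0$. Applying \eqref{eq:claim} at $L'$ proves the theorem with $C_1=2C'$.

If no such constants exist, the inequality in \eqref{eq:claim} fails along a sequence of problems with $n\to\infty$, $L\to0$ and $\omega_0=o(\tau)$. Here $\tau=\tau(L)$, and we also write $\theta=\theta(L)$. Along this sequence $\theta\le5/\delta$, since otherwise $(1+\delta)\tau\ge1$. Thus $\tau\asymp\theta$. Lemma \ref{lem:tau}(d) gives $\log n=o(t)$. Passing to a subsequence, assume that $\lambda$ converges in $[0,1]$ and $w=L/\lambda^2$ converges in $[0,\infty]$.

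Put $\gamma=\delta/4$. We obtain a contradiction by showing that
\begin{equation}\label{eq:goal}
\hat\rho_r\le(1+\gamma+o(1))\tau
\end{equation}
outside an event of probability $o(e^{-t})$. All $o(\cdot)$ terms are deterministic and uniform in $f,g$.

For large $n$, the assumption $\Delta_r\le n^{-2}$ gives
\begin{equation}\label{eq:mom}
|\E\bar f\bar g|\le n^{-2}\le\omega_0\lambda,\qquad
\E\bar f^2\bar g^2\le v_fv_g+n^{-2}\le A^2 .
\end{equation}
We work on the event of Lemma \ref{lem:basic}(c), where
\begin{equation}\label{eq:center}
\widehat\Cov(f,g)\le\E_n\bar f\bar g+\zeta A .
\end{equation}

\medskip\noindent\emph{Case 1: $w$ is bounded.}
Here $L/\lambda=\sqrt{wL}=O(\sqrt L)$ and $\sqrt L=O(\lambda)$. Hence $\theta\asymp\sqrt L$, $\omega_0=o(\lambda)$ and $\zeta=O(L)=o(\tau)$. We also have
\begin{equation}\label{eq:quarter}
\beta(\sigma,L)\le(1+o(1))\,\tau\,(\sigma+\lambda)\qquad\text{uniformly in }0<\sigma\le1/4 .
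\end{equation}
If $\lambda\to0$, this holds because $\tau\sim\theta$. Otherwise Lemma \ref{lem:tau}(a,b) gives $\beta(\sigma,L)/(\sigma+\lambda)\le\sqrt{2L}/(1+4\lambda)+L/(3\lambda)\sim\tau$.

Consider the grid $\{\min(\gamma\lambda(1+\gamma)^j,1/4):j\ge0\}$, which has $O(\log n)$ points. For grid points $v,v'$, put
\[
\sigma=\sqrt{vv'},\qquad\bar A=\sqrt{(v+\lambda)(v'+\lambda)},\qquad
Z=\sup_{v_f\le v,\ v_g\le v'}(\E_n-\E)\bar f\bar g ,
\]
ignoring empty classes. Then $\sigma\ge\gamma\lambda$ and $\sigma+\lambda\le\bar A\le(1+1/\gamma)\sigma$. By \eqref{eq:white} and Lemma \ref{lem:op}, $\E Z\le C\omega_0\bar A=o(\sigma^2)$. Also $n^{-2}=o(\sigma^2)$.

Apply the first inequality of Lemma \ref{lem:bous} with $b=1+n^{-2}$, variance bound $\sigma^2+n^{-2}$, and level $t+\log n=(1+o(1))t$. By Lemma \ref{lem:tau}(a) and \eqref{eq:quarter},
\[
Z\le C\omega_0\bar A+(1+o(1))\beta(\sigma,L)\le(1+o(1))\tau\bar A .
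\]
This holds for all grid pairs outside an event of probability $O(n^{-1}(\log n)^2e^{-t})$.

Given $f,g$, round $v_f,v_g$ up to the grid. Then $\bar A\le(1+\gamma)A$, so \eqref{eq:mom} and \eqref{eq:center} give $\widehat\Cov(f,g)\le(1+\gamma+o(1))\tau A$. Finally, use Lemma \ref{lem:basic}(a) at level $2t$ with $\mu=\lambda$. There $x=2L/\lambda+\omega_0^2\to0$, so $\hat A\ge(1-o(1))A$. This proves \eqref{eq:goal}.

\medskip\noindent\emph{Case 2: $w\to\infty$.}
Now $\lambda\to0$ and $\tau\sim\theta/(1+\theta)$. Put $\ell=\log w\le2\log n$ and $\eta=\ell^{-3}$. We have
\begin{equation}\label{eq:rel}
L/\lambda\sim\ell\theta,\qquad\ell^2\sqrt L=o(\theta),\qquad\ell\omega_0\to0,\qquad\ell(\log n)^6=o(t).
\end{equation}
The first relation is Lemma \ref{lem:tau}(c), and the second follows from $\sqrt L=(L/\lambda)/\sqrt w$. The third follows from (C2). For the fourth, use $t\sim n\lambda\ell\theta$, $\omega_0=o(\theta)$ and $n\lambda\omega_0\ge\sqrt{c_0}(\log n)^6$. We split the products $\bar f\bar g$ into small and large ones, in the spirit of the Kahn--Szemer\'edi argument (Friedman et al., 1989).

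\smallskip\emph{Step 1: the denominator.}
Take $\mu=\lambda+C_0L$, with $C_0$ a large absolute constant. Lemma \ref{lem:basic}(a) at level $2t$ has $x\le2/C_0+\omega_0^2$, so $v_f+\mu\le2(\hat v_f+\mu)$, and likewise for $g$. With $K=2\mu/\lambda$, this gives
\begin{equation}\label{eq:K}
v_f+\lambda\le K(\hat v_f+\lambda),\qquad v_g+\lambda\le K(\hat v_g+\lambda),\qquad A\le K\hat A .
\end{equation}
Since $K=O(1+\ell\theta)=O(\ell)$, the relations \eqref{eq:rel} imply
\begin{equation}\label{eq:small}
K(\omega_0+\sqrt L+\eta L/\lambda+\zeta)=o(\theta).
\end{equation}

\smallskip\emph{Step 2: small products.}
Let $\xi_{f,g}=\min(\bar f\bar g/A,\ \eta/\lambda)$. By \eqref{eq:mom}, $\E\xi_{f,g}\le\omega_0$, $\E\xi_{f,g}^2\le1$ and $\xi_{f,g}-\E\xi_{f,g}\le1+\eta/\lambda$. Let $e_i$ be independent random signs, and take $U,V$ from \eqref{eq:white} with ridge $\lambda$. The truncation is a fixed $1$-Lipschitz map that vanishes at zero. Symmetrization, the contraction principle (Boucheron et al., 2013, Chapter 11), and Lemma \ref{lem:op} for the pair $(eU,V)$ therefore give
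\[
\E\sup_{f,g}(\E_n-\E)\xi_{f,g}\le2\,\E\Big\|\frac1n\sum_ie_iU_i\otimes V_i\Big\|\le C\omega_0 .
\]
The second inequality of Lemma \ref{lem:bous}, at level $2t$, yields
\[
\sup_{f,g}\E_n\xi_{f,g}\le C(\omega_0+\sqrt L+\eta L/\lambda).
\]
Define $H=H(f,g)=\E_n[\bar f\bar g\,\mathbf 1\{\bar f\bar g>A\eta/\lambda\}]$. Then $\E_n\bar f\bar g\le A\,\E_n\xi_{f,g}+H$. By \eqref{eq:center}, \eqref{eq:K} and \eqref{eq:small},
\begin{equation}\label{eq:split}
\widehat\Cov(f,g)/\hat A\le H/\hat A+o(\theta).
\end{equation}

\smallskip\emph{Step 3: large products.}
An observation contributing to $H$ satisfies $1\ge\bar f\bar g>A\eta/\lambda\ge\eta$. If there is such an observation, then $A<\lambda/\eta$, and \eqref{eq:mom} gives $\E\bar f^2\bar g^2\le\lambda^2/\eta^2$. Use Lemma \ref{lem:count} in the Hilbert tensor product, with $W=F\otimes G$, $u=f\otimes g$ and $\sigma=\lambda/\eta$. It follows that $H\le N/n$ for all $f,g$.

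Take $s=\lceil(1+\gamma)t/\ell\rceil$. Since $m\le4\ell^6$, \eqref{eq:rel} gives $m\log(n+1)=o(t)$ and $m+1=o(t/\ell)$. Hence
\[
\P\{N\ge m+s\}\le e^{o(t)}\big(4e\ell^{13}/w\big)^s\le e^{-(1+\gamma-o(1))t}.
\]
Outside this event,
\begin{equation}\label{eq:H}
H\le(1+\gamma+o(1))L/\ell=(1+\gamma+o(1))\lambda\theta .
\end{equation}

\smallskip\emph{Step 4: normalization.}
Lemma \ref{lem:basic}(c) and \eqref{eq:K} give $\E_n\bar f^2+\lambda\le(1+K\zeta)(\hat v_f+\lambda)$, and likewise for $g$. Here $K\zeta\to0$. Two applications of the Cauchy--Schwarz inequality give
\[
H+\lambda\le\sqrt{\E_n\bar f^2\,\E_n\bar g^2}+\lambda\le\sqrt{(\E_n\bar f^2+\lambda)(\E_n\bar g^2+\lambda)}\le(1+o(1))\hat A .
\]
The ratio $H/(H+\lambda)$ increases with $H$, so \eqref{eq:H} yields $H/\hat A\le(1+\gamma+o(1))\theta/(1+\theta)$. Together with \eqref{eq:split}, this proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
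(a) Take $c_2\le c_1/2$. If $u>c_1n/2$, then $\omega(u)\ge\sqrt{c_1/2}$ and \eqref{eq:main} is trivial for large $C_2$. Otherwise apply Theorem \ref{thm:tail} with $t=\log p+u$ to every $r$ with $\Delta_r\le n^{-2}$. Lemma \ref{lem:tau}(d) gives $\tau(t/n)\le\tau_n+\sqrt2\,\omega(u)$. The upper bound in \eqref{eq:main} thus holds for all these $r$ with probability at least $1-e^{-u}$. The lower bound holds for them because $\rho_r\le n^{-2}/\lambda\le\omega_0$.

If $q\ge1$, apply Lemma \ref{lem:basic}(b) with $t=\log q+u$ to the other $q$ predictors. With probability at least $1-e^{-u}$, all of them satisfy $|\hat\rho_r-\rho_r|\le C\omega(u)$.

(b) Use (a) with $\delta/3$ in place of $\delta$ and $u=c_2n\lambda\tau_n^2$. Then $\omega(u)^2\le(c_2^2+c_2)\tau_n^2$. Decrease $c_2\le1$ so that the remainder in \eqref{eq:main} is at most $\delta\tau_n/3$. By (C3), each active predictor has $\hat\rho_r\ge(1+\delta)\tau_n$. Each predictor with $\rho_r\le\tau_n$ has $\hat\rho_r\le(1+2\delta/3)\tau_n$ and is discarded. Finally, $u\ge(\log n)/c_2\ge\log n$.
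\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}]
We use a form of the counting argument in Liu et al.\ (2016, Theorem 2.4). Let $T_1,\dots,T_p,W$ be bounded Hilbert-valued variables with $\Var\sum_r\langle f_r,T_r\rangle\le\Gamma\sum_r\|f_r\|^2$ for all $f_r$. Duality and the Cauchy--Schwarz inequality give $\sum_r\|\Cov(T_r,\langle e,W\rangle)\|^2\le\Gamma\,\Var\langle e,W\rangle$ for each vector $e$. Summing over an orthonormal basis,
\begin{equation}\label{eq:bessel}
\sum_r\|\Cov(T_r,W)\|_{\HS}^2\le\Gamma\,\E\|W-\E W\|^2 .
\end{equation}

(a) Take $T_r=k_r(\cdot,X_r)$ and $W=(\Sigma_{YY}+\epsilon_nI)^{-1/2}k_y(\cdot,Y)$. Then $\rho_r^2\le\epsilon_n^{-1}\|\Cov(T_r,W)\|_{\HS}^2$, and the right side of \eqref{eq:bessel} is $\Lambda N_Y$.

(b) Fix $r$. For $i,j\in\{1,2\}$, let $S_{ij}$ be the squared Hilbert--Schmidt norm of the cross-covariance operator for the kernels $k_r^i$ and $k_y^j$. Let $\chi$ be the joint characteristic function of $(X_r,Y)$ minus the product of the marginal ones. It is a covariance of two variables of modulus one, so $|\chi|\le1$. The Fourier representation of the kernels gives $S_{ij}=\int|\chi|^2d\nu_{ij}$, where $\nu_{ij}$ is a product of centered normal laws.

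Squaring a Gaussian kernel doubles its spectral variance. In a standardized coordinate $z$, the resulting density ratio is $2^{-1/2}e^{z^2/4}$. Its $L^{3/2}$ norm under $N(0,1)$ is $2^{1/6}$. H\"older's inequality gives
\[
S_{ij}\le2^{(d+1)/6}\Big(\int|\chi|^6d\nu_{11}\Big)^{1/3}\le2^{(d+1)/6}S_{11}^{1/3}.
\]
If $\|f\|\le1$, then $|\E f|\le1$, and $f^2$ has norm at most one in the space with kernel $k_r^2$ (Aronszajn, 1950). Expand $\bar f^2=f^2-2(\E f)f+(\E f)^2$, and likewise $\bar g^2$. This gives $|\Cov(\bar f^2,\bar g^2)|\le9\max_{i,j}S_{ij}^{1/2}$. Also $|\Cov(\bar f,\bar g)|\le S_{11}^{1/2}\le S_{11}^{1/6}$. Rescaling to norms at most $1/\sqrt2$, we obtain
\[
\Delta_r^6\le(9/4)^6\,2^{(d+1)/2}S_{11}\le130\cdot2^{(d+1)/2}\|\Sigma_{YX_r}\|_{\HS}^2 .
\]
By \eqref{eq:bessel}, $\sum_r\|\Sigma_{YX_r}\|_{\HS}^2\le\Lambda$. The claim follows from $q\le n^{12}\sum_r\Delta_r^6$.

(c) Return to $D=1$ and choose any $f_r$ with $\|f_r\|\le1$. Apply \eqref{eq:bessel} with $\Gamma=\Lambda_*$, first to $T_r=\bar f_r$ and $W=G$, and then to $T_r=\bar f_r^2$ and $W=G\otimes G$. Taking suprema over the $f_r$ gives $\sum_r\Delta_r^2\le2\Lambda_*$, and $q\le n^4\sum_r\Delta_r^2$.
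\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose $X_r$ and $Y$ each take two values, labeled $0$ and $1$, whose feature vectors are at distances $d_r$ and $d_y$. Identifying the variables with their labels, \eqref{eq:var} becomes
\begin{equation}\label{eq:two}
\rho_r=\frac{|\Cov(X_r,Y)|}{\sqrt{(\Var X_r+\lambda/d_r^2)(\Var Y+\lambda/d_y^2)}} .
\end{equation}
The points can be chosen with $d_r$ and $d_y$ arbitrarily close to one.

\medskip
(a) Put $\gamma=\delta/4$, $L=\log p/n$, $w=L/\lambda^2$ and $\theta=\theta(L)$. Choose $d_r^2,d_y^2\ge1-\gamma$. It suffices to treat subsequences along which $\lambda$ converges and $w$ converges in $[0,\infty]$.

Under $\P_0$, let all $p+1$ variables be independent Bernoulli$(a)$, with $a\le1/2$. Under $\P_j$, change only the joint law of $(X_j,Y)$, keeping its marginals and giving it covariance $s\in(0,a(1-a)]$. The likelihood ratio $R$ of one observation takes the values $1+s/a^2$, $1-s/\{a(1-a)\}$ and $1+s/(1-a)^2$. Since $h(y)\le y^2$ for $y\ge-1$, the Kullback--Leibler divergence satisfies
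\begin{equation}\label{eq:KL}
\mathcal I=\E_0h(R-1)\le a^2h(s/a^2)+6s^2/a .
\end{equation}
We will choose $a\gtrsim\lambda$ and $s$, admissible for large $n$, so that
\begin{equation}\label{eq:choice}
\frac{s}{a(1-a)+\lambda}\ge(1-\gamma)^3\tau_n,\qquad\mathcal I\le(1-\gamma+o(1))L .
\end{equation}
Note that, by convexity, $s\le c\beta(a,L)$ with $c\le1$ implies $a^2h(s/a^2)\le cL$.

\emph{(i) $\lambda$ has a positive limit.} Eventually $\theta=\sqrt{2L}$. Take $a=1/2$ and $s=(1-\gamma)\theta/4$. The ratio in \eqref{eq:choice} is $(1-\gamma)\theta/(1+4\lambda)\ge(1-\gamma)\tau_n$. Also $\mathcal I=\{h(4s)+h(-4s)\}/2\sim(1-\gamma)^2L$.

\emph{(ii) $\lambda\to0$ and $w\to w_*<\infty$.} There is a fixed $x>0$ such that eventually
\[
\beta(x\lambda,L)\ge(1-\gamma)(1+x)\lambda\theta .
\]
If $w_*=0$, take $x=1/\gamma$ and use Lemma \ref{lem:tau}(a,b). If $w_*>0$, note that $\theta/\lambda=\sup_x\beta(x,w)/(1+x)$ is continuous in $w$, and take a near maximizer at $w_*$. Set $a=x\lambda$ and $s=(1-\gamma)\beta(a,L)$. Then $s=O(\lambda\sqrt L)$, so $s/a\to0$ and $s^2/a=o(L)$. The last display and \eqref{eq:KL} give \eqref{eq:choice}.

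\emph{(iii) $w\to\infty$.} Then $\lambda\to0$. Put $\theta'=\min(\theta,1/\gamma)$, $s=(1-\gamma)\lambda\theta'$ and $a=s+\gamma\lambda$. Eventually $a-s\ge a^2$, so the choice is admissible. Moreover,
\[
\frac s{a+\lambda}\ge\frac{1-\gamma}{1+\gamma}\cdot\frac{\theta'}{1+\theta'}\ge\frac{1-\gamma}{(1+\gamma)^2}\,\tau_n\ge(1-\gamma)^3\tau_n .
\]
By Lemma \ref{lem:tau}(c), $\lambda\theta\sim\beta(\gamma\lambda,L)\le\beta(a,L)$ and $s^2/a\le\lambda\theta=o(L)$. Again \eqref{eq:KL} gives \eqref{eq:choice}.

In each case, \eqref{eq:two} and \eqref{eq:choice} give $\rho_j\ge(1-\gamma)^4\tau_n\ge(1-\delta)\tau_n$ under $\P_j$.

We finish with the classical change of measure for a strong converse. Let $Q_j$ be the log-likelihood ratio of the whole sample under $\P_j$ against $\P_0$. For $y\ge0$,
\[
y(\log y)^2\le C(1+\log_+y)\,h(y-1),
\]
because the ratio of the two sides is continuous and has finite limits at $0$, $1$ and $\infty$. Since $R\le1+1/a=O(n)$, we get $\Var_jQ_j=O(n\mathcal I\log n)=o\{(\log p)^2\}$. As $\E_jQ_j=n\mathcal I$, Chebyshev's inequality gives $\P_j\{Q_j>(1-\gamma/2)\log p\}\to0$, uniformly in $j$. For $B_j=\{j\in\tilde\M,\ |\tilde\M|\le p^{\gamma/4}\}$, it follows that
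\[
\frac1p\sum_j\P_j(B_j)\le o(1)+p^{-\gamma/2}\sum_j\P_0(B_j)\le o(1)+p^{-\gamma/4}.
\]
The right side does not depend on $\tilde\M$, which proves (a).

\medskip
(b) We use the second moment method (Ingster and Suslina, 2003). Put $m=\lceil1/(2\lambda)\rceil$, so that $1\le2m\lambda\le3$, and let $\alpha^2=m/(2n)<1$. For each variable choose $2m$ points so far apart that the Gram matrix of the rescaled kernel is at least $I/4$. Group these points into $m$ pairs. Under $\P_0$, all variables are independent and uniform on their points.

Let $\varphi,\psi$ be sign functions on the points of $X_j$ and $Y$ that take opposite values within each pair. Modify $\P_0$ by the density $1+\alpha\varphi(X_j)\psi(Y)$. Both sign functions have interpolants of squared norm at most $8m$. Therefore
\[
\rho_j\ge\frac\alpha{1+8m\lambda}\ge\frac{\alpha}{13}\ge\frac1{26\sqrt{n\lambda}} .
\]
Let $\bar\P_j$ be the mixture of the sample laws over uniform $\varphi,\psi$. If $S,S'$ are independent sums of $m$ random signs, their sub-Gaussian moment bounds give
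\[
\E_0\Big(\frac{d\bar\P_j}{d\P_0}\Big)^2=\E\Big(1+\frac{\alpha^2SS'}{m^2}\Big)^n\le\E e^{SS'/(2m)}\le\E e^{S^2/(8m)}\le\frac2{\sqrt3}<2 .
\]
For $B_j=\{j\in\tilde\M,\ |\tilde\M|\le J\}$, the Cauchy--Schwarz inequality yields
\[
\frac1p\sum_j\bar\P_j(B_j)\le\Big\{\frac2p\sum_j\P_0(B_j)\Big\}^{1/2}\le\sqrt{2J/p}.
\]

\medskip
(c) Choose $d_r^2,d_y^2\ge1/2$. Let $Y$ be Bernoulli$(a)$ with $a=\lambda/2$. For $r\le q_0$ let $X_r=YZ_r$, where the $Z_r$ are Bernoulli$(\pi_r)$, independent of each other and of $Y$. Let the other predictors be constant, so that $q\le q_0$.

We have $\Cov(X_r,Y)=a(1-a)\pi_r$ and $\Var X_r=a\pi_r(1-a\pi_r)$. For $1/2\le\pi_r\le3/4$, formula \eqref{eq:two} gives $\rho_r\ge1/20$ and $\partial\log\rho_r/\partial\pi_r\ge4/3-1/4>1$. Thus $\partial\rho_r/\partial\pi_r\ge1/20$.

Put $\alpha=\frac14\sqrt{\log q_0/(n\lambda)}\le1/4$. Under $\P_0$ let every $\pi_r$ equal $1/2$, and under $\P_j$ raise $\pi_j$ to $1/2+\alpha$. This raises $\rho_j$ by at least $\alpha/20$ and leaves the other correlations unchanged. An estimator with uniform error below $\alpha/40$ therefore identifies $j$. The divergence of each sample law $\P_j$ from $\P_0$ is at most $4na\alpha^2=\frac18\log q_0$. By Fano's inequality, every rule for identifying $j$ has average error probability at least $1-\frac18-\log2/\log q_0>\frac12$.
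\end{proof}

\section*{References}
\begin{enumerate}
\item N. Aronszajn. Theory of reproducing kernels. \emph{Transactions of the American Mathematical Society}, 68, 1950.
\item F. R. Bach and M. I. Jordan. Kernel independent component analysis. \emph{Journal of Machine Learning Research}, 3, 2002.
\item K. Balasubramanian, B. Sriperumbudur and G. Lebanon. Ultrahigh dimensional feature screening via RKHS embeddings. \emph{AISTATS}, 2013.
\item S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\item O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{Comptes Rendus Math\'ematique}, 334, 2002.
\item J. Fan, Y. Feng and R. Song. Nonparametric independence screening in sparse ultra-high-dimensional additive models. \emph{Journal of the American Statistical Association}, 106, 2011.
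\item J. Fan and J. Lv. Sure independence screening for ultrahigh dimensional feature space. \emph{Journal of the Royal Statistical Society, Series B}, 70, 2008.
\item Z. Fan and H. Lian. Minimax convergence rates for kernel CCA. \emph{Journal of Multivariate Analysis}, 150, 2016.
\item J. Friedman, J. Kahn and E. Szemer\'edi. On the second eigenvalue of random regular graphs. \emph{STOC}, 1989.
\item K. Fukumizu, F. R. Bach and A. Gretton. Statistical consistency of kernel canonical correlation analysis. \emph{Journal of Machine Learning Research}, 8, 2007.
\item C. Gao, D. Garber, N. Srebro, J. Wang and W. Wang. Stochastic canonical correlation analysis. \emph{Journal of Machine Learning Research}, 20, 2019.
\item Z. Gao and S. Stoev. Fundamental limits of exact support recovery in high dimensions. \emph{Bernoulli}, 26, 2020.
\item C. R. Genovese, J. Jin, L. Wasserman and Z. Yao. A comparison of the lasso and marginal regression. \emph{Journal of Machine Learning Research}, 13, 2012.
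\item Z. Guo and C.-H. Zhang. Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. arXiv:1904.12897, 2019.
\item D. R. Hardoon and J. Shawe-Taylor. Convergence analysis of kernel canonical correlation analysis: theory and practice. \emph{Machine Learning}, 74, 2009.
\item Q. Huang and Y. Zhu. Model-free sure screening via maximum correlation. \emph{Journal of Multivariate Analysis}, 148, 2016.
\item Yu. I. Ingster and I. A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\item P. Ji and J. Jin. UPS delivers optimal phase diagram in high-dimensional variable selection. \emph{Annals of Statistics}, 40, 2012.
\item V. R. Kostic, K. Lounici, P. Novelli and M. Pontil. Sharp spectral rates for Koopman operator learning. \emph{NeurIPS}, 2023.
\item R. Li, W. Zhong and L. Zhu. Feature screening via distance correlation learning. \emph{Journal of the American Statistical Association}, 107, 2012.
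\item N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.
\item T. Liu, K.-Y. Lee and H. Zhao. Ultrahigh dimensional feature selection via kernel canonical correlation analysis. arXiv:1604.07354, 2016.
\item S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statistics and Probability Letters}, 127, 2017.
\item A. B. J. Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the Mathematical Theory of Automata}, 12, 1962.
\item J. A. Tropp. An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 8, 2015.
\item E. Ullah and R. Arora. Generalization bounds for kernel canonical correlation analysis. \emph{Transactions on Machine Learning Research}, 2023.
\end{enumerate}

\end{document}
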